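# EXACT DISCRETE WIRE-SIZING FOR WEIGHTED ELMORE DELAY IS ALMOST LINEAR TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy wire-sizing was introduced for routing trees whose wire widths come from finite lists. Chu and Wong proved that it converges linearly for continuous widths. For discrete widths it only brackets the optimum, and the search that follows has a worst-case bound exponential in the number of widths. In this paper, we solve the discrete problem exactly in $O(N\log N)$ arithmetic operations, where $N$ is the total length of the lists. The objective is any non-negatively weighted sum of Elmore sink delays of a single-source tree, plus additive costs. We assume that widening a wire never raises its resistance or lowers its capacitance. The same bound covers simultaneous driver sizing, buffer sizing and buffer insertion at given sites. It is optimal for algebraic computation trees, even with two widths and no buffers. We then consider whole circuits with sizable gates and multi-source nets, without buffer insertion and with the same monotonicity assumption on gates. For integer data bounded by $U$, we find an optimal discrete sizing in $N^{1+o(1)}\log U$ operations, where $N$ is the input size.

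## 1. INTRODUCTION

Wire-sizing is a basic tool for reducing interconnect delay. Its central problem is to minimize a weighted sum of sink delays under the Elmore model [12], because Lagrangian relaxation produces this problem from the other common objectives [4, 7]. In practice a wire can take only a few widths, and a buffer or gate comes from a library. So the choices are discrete.

The discrete problem was posed by Cong and Leung [11]. Their greedy algorithm GWSA re-sizes one segment at a time and can stop at a non-optimal solution. They use it to bound each optimal width, and then finish by dynamic programming. For $n$ segments and $r$ widths, the worst-case bound is $n^{O(r)}$. Bounding by local re-sizing was later applied to buffers [10], to transistors [8] and to multi-source nets [9].

In [7], Chu and Wong showed that for continuous widths GWSA reaches precision $\epsilon$ in $O(n\log\frac1\epsilon)$ time, with a constant that depends on the electrical parameters. Their contraction argument does not apply to discrete widths.

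Another line of work starts from van Ginneken's buffer insertion algorithm [21], which optimizes the worst slack. Shi and Li [20] made it nearly linear for fixed wires and a fixed buffer library. Once wires are also sized, as in [16], the bound is only pseudo-polynomial.

Without buffer insertion, weighted delay is a sum of submodular pairwise terms. So the constructions of [13, 19] reduce it to a minimum cut. However, every resistance interacts with every capacitance that it drives. The network can have $\Theta(N^2)$ arcs, and even an almost-linear flow algorithm [6] then takes at least quadratic time. We know of no earlier subquadratic exact algorithm for general trees.

In this paper, we determine the complexity of the discrete problem. Our main result is an exact $O(N\log N)$ algorithm for weighted delay plus cost on a single-source tree, including buffer insertion at given sites (Theorem 1). It needs only that wider wires have no more resistance and no less capacitance. Its run time does not depend on the electrical parameters. We also prove an $\Omega(n\log n)$ lower bound for algebraic computation trees (Theorem 2). So in that model, for any fixed number $r\ge2$ of widths, the problem has complexity $\Theta(n\log n)$.

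The idea is to view the optimal cost of a subtree as a concave function of the weighted upstream resistance. A segment with $r$ widths takes the minimum of $r$ shifted copies of this function, which could multiply the number of breakpoints by $r$. We show that the copies contribute disjoint parts of the original function. Hence the function can be cut and reassembled in place. Balanced trees with lazy updates were used for buffering in [20], convex pruning in [15], and piecewise linear messages on trees in [14].

Our other result concerns whole circuits, in which sizable gates couple the nets and a net may have several sources. For monotone integer data and without buffer insertion, we minimize weighted delay plus cost exactly in almost linear time (Theorem 3). This covers the discrete version of the Lagrangian subproblem of [4]. We solve the dense cut problem without listing its arcs, using the min-ratio cycle data structure of [5]. Sparse *approximations* of related dense cut functions are given in [22].

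Throughout, time means the number of arithmetic operations, comparisons and pointer operations. As in GWSA, square roots are allowed.

Section 2 presents the tree problem and our algorithm DWSA. Section 3 analyzes its run time and proves the lower bound. Section 4 treats circuits. Section 5 shows that two natural extensions are NP-hard.

## 2. THE DISCRETE WEIGHTED SINK DELAY PROBLEM AND THE ALGORITHM DWSA

We are given a rooted tree of $n$ *elements*. Each element is a wire segment or a buffer site. A site is either mandatory or optional. The root is a mandatory site, which represents the driver. The lower end of an element may carry a sink $v$, with a load capacitance and a weight $\lambda_v\ge0$. Let $\mu_i$ be the total weight of the sinks below element $i$.

Element $i$ has $n_i\ge1$ options, and $N=\sum_i n_i$. Option $k$ has a resistance $r_{ik}\ge0$, a capacitance $c_{ik}\ge0$ and an arbitrary cost $p_{ik}$, such as priced area or power. For a wire segment we assume
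$$r_{i1}\ge r_{i2}\ge\cdots,\qquad c_{i1}\le c_{i2}\le\cdots. \tag{1}$$
The model of [7], with resistance $\hat r_i/x$ and capacitance $\hat c_ix+f_i$ at width $x$, satisfies (1). The options of a site are buffer types, in any order. An optional site may also be left empty at no cost.

Let $C_i$ be the load of the sink at the lower end of $i$, if any, plus the input capacitances of the children of $i$. If the chosen option has resistance $r$ and capacitance $c$, the Elmore model gives:

| Element $i$ | Input capacitance | Delay |
|---|---|---|
| wire segment | $c+C_i$ | $r(c/2+C_i)$ |
| buffer | $c$ | $rC_i$ |
| empty site | $C_i$ | $0$ |

An intrinsic buffer delay $d$ is included by adding $\mu_id$ to the cost. The delay $D_v$ of a sink is the sum of the delays on its path from the root. The problem is to choose options that minimize
$$\sum_v\lambda_vD_v+\sum_i\mathrm{cost}_i=\sum_i(\mu_i\,\mathrm{delay}_i+\mathrm{cost}_i). \tag{2}$$

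For real $R$, consider the part of the right side of (2) that comes from the subtree of $i$, plus $R$ times the input capacitance of $i$. Let $F_i(R)$ be its minimum over all choices in the subtree. Let
$$G_i(R)=R\cdot(\text{sink load at the lower end of }i)+\sum_{j\in children(i)}F_j(R).$$
Both functions are minima of finitely many affine functions. So they are concave and piecewise linear. The optimum of (2) is $F_{root}(0)$.

When $i$ is fixed we drop it from the notation and write $\rho_k=\mu_ir_{ik}$.

**Lemma 1** *For a wire segment, $F=\min_k\phi_k$, where*
$$\phi_k(R)=c_kR+p_k+\rho_kc_k/2+G(R+\rho_k).$$
*For a site, $F$ is the minimum of the lines $c_kR+p_k+G(\rho_k)$ and, if the site is optional, of $G$.*

**Proof:** The subtrees of the children are independent. So $G(R')$ is the minimum of $R'C_i$ plus the part of (2) strictly below $i$. Fix the choice at $i$. The coefficient of $C_i$ in the definition of $F(R)$ is $R+\rho_k$ for a wire, $\rho_k$ for a buffer and $R$ for an empty site. The remaining terms are as stated. □

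**ALGORITHM DWSA:**

**S1.** Compute all $\mu_i$.

**S2.** Visit the elements bottom-up. At element $i$, form $G_i$ by adding the functions of the children. Transform $G_i$ into $F_i$ by Lemma 1. Record which choice attains the minimum for which values of $R$.

**S3.** Visit the elements top-down, starting with $R=0$ at the root. An element that receives $R$ makes its recorded choice for $R$. It passes $R+\rho_k$ to its children if it is a wire, $\rho_k$ if it holds a buffer, and $R$ if it is empty.

By Lemma 1 and induction, the choices made in the subtree of an element that receives $R$ attain $F_i(R)$. So DWSA returns an optimal solution.

## 3. RUN TIME ANALYSIS OF DWSA

We first show that S2 can be done in $O(N\log N)$ time (Theorem 1). We then prove the matching lower bound (Theorem 2).

**Lemma 2** *For a wire segment and $k<k'$, the function $\phi_{k'}-\phi_k$ is non-decreasing. Hence the real line splits into intervals $I_1,\dots,I_q$, from left to right, such that $F=\phi_{k_j}$ on $I_j$ and $k_1>\dots>k_q$. The shifted intervals $I_j+\rho_{k_j}$ are in the same order and have disjoint interiors.*

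**Proof:** We have
$$\phi_{k'}(R)-\phi_k(R)=L(R)-\big[G(R+\rho_k)-G(R+\rho_{k'})\big], \tag{3}$$
where $L$ is affine with slope $c_{k'}-c_k\ge0$. Since $\rho_k\ge\rho_{k'}$ and $G$ is concave, the bracket is non-increasing. This proves the first claim.

It follows that the largest minimizing index is non-increasing in $R$, which gives the intervals. By (1), $\rho_{k_1}\le\dots\le\rho_{k_q}$. So the shifts can only move the intervals apart. □

Thus each breakpoint of $G$ appears at most once in $F$, and at most $n_i-1$ new breakpoints are created.

We write a concave piecewise linear function as an affine function minus $\sum_jd_j(R-t_j)^+$, with $d_j>0$. The affine part is stored explicitly. The *keys* $t_j$ and *drops* $d_j$ are stored in an AVL tree. Each node holds the sums of $d_j$ and of $d_jt_j$ over its subtree, and a pending shift for the keys below it.

Splitting a tree, joining two trees and shifting all keys of a tree take $O(\log N)$ time, as long as there are $O(N)$ keys. During a descent from the root, we accumulate the two sums over the smaller keys. This gives the value and both one-sided slopes at each visited key in $O(1)$ time.

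Nested binary search would find the crossing of $\phi_k$ and $\phi_{k'}$ in $O(\log^2N)$ time. The next lemma saves a logarithm by running two descents together, in the spirit of the bridge search of [17].

**Lemma 3** *Let $k<k'$ and $\delta=\phi_{k'}-\phi_k$. Given the tree of $G$, the crossing $R^*=\inf\{R:\delta(R)>0\}\in[-\infty,\infty]$ can be found in $O(\log N)$ time.*

**Proof:** Let $w=\rho_k-\rho_{k'}$. If $w=0$, then $\delta=L$ and we are done. So assume $w>0$.

Let $\sigma(a,b)$ be the slope of the chord of $G$ between $a$ and $b$, or a one-sided slope if $a=b$. By concavity, $\sigma$ is non-increasing in each argument. By (3),
$$\delta(R)=L(R)-w\,\sigma(R+\rho_{k'},R+\rho_k).$$

One descent locates $R^*+\rho_{k'}$ among the keys, and the other locates $R^*+\rho_k$. Suppose they are at keys $a$ and $b$ respectively. These keys correspond to the values $a-\rho_{k'}$ and $b-\rho_k$ of $R$. Call the two values $R_1\le R_2$.

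*Case 1)* $b\ge a+w$. Then $R_1=a-\rho_{k'}$, and $\sigma(a,a+w)\ge\sigma(a,b)\ge\sigma(b-w,b)$.

*Case 2)* $b<a+w$. Then $R_1=b-\rho_k$, and $\sigma(b-w,b)\ge\sigma(a,b)\ge\sigma(a,a+w)$.

Since $L$ is non-decreasing, both cases give
$$\delta(R_1)\le L(R_1)-w\,\sigma(a,b)\le\delta(R_2).$$
The middle expression is computed in $O(1)$ time. If it is at most $0$, then $R^*\ge R_1$, and the descent belonging to $R_1$ moves right. Otherwise $R^*\le R_2$, and the descent belonging to $R_2$ moves left.

When one descent ends, we have a closed interval that contains $R^*$ and on which the corresponding $G$-term of (3) is a known affine function. We continue the other descent. If its current value of $R$ is outside this interval, the direction is known. If it is inside, we evaluate $\delta$ there in $O(1)$ time. At the end, $\delta$ is a known affine function on a closed interval containing $R^*$, and this determines $R^*$. □

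**Lemma 4** *The tree of $G_i$ can be transformed into that of $F_i$ in $O(n_i\log N)$ time, adding at most $2n_i$ keys. The record needed in S3 has size $O(n_i)$.*

**Proof:** *Case 1) A wire segment.* We build the lower envelope by inserting $\phi_1,\phi_2,\dots$ in order. Its intervals are kept on a stack, with the leftmost on top. By Lemma 2, each new function takes over a left ray, which may be empty or the whole line.

Compute the crossing of the new function with the top function. If the crossing is at or beyond the right end of the top interval, pop and repeat. Otherwise the ray ends at the crossing. Each function is popped at most once. So $O(n_i)$ uses of Lemma 3 give intervals $I_j$ and indices $k_j$ as in Lemma 2. They form the record.

Next, use the formulas for the $\phi_{k_j}$ to compute the leftmost affine piece of $F$ and its drops at the $q-1$ boundaries. Split the tree at the ends of the intervals $I_j+\rho_{k_j}$, and keep only the keys interior to them. Shift the $j$th part by $-\rho_{k_j}$. The drops inside a part do not change, because adding an affine function does not affect them. Finally, join the parts and the boundary keys with positive drop.

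*Case 2) A site.* First evaluate all $G(\rho_k)$. Start from $G$ if the site is optional, and from the first line otherwise. Take the minimum with the remaining lines one at a time.

The current function minus a line is concave, so it is positive on an interval. One descent on slopes finds where this difference is largest, possibly at infinity. One descent on each side then finds the ends of the interval. Delete the keys in the interval, set the drops at its finite ends, and update the affine part. The record is the list of these intervals. For a given $R$, the last interval containing $R$ gives the choice. If there is none, the starting choice is used. □

**Theorem 1** *Under assumption (1), DWSA minimizes (2) exactly in $O(N\log N)$ time.*

**Proof:** By Lemma 4, a function built from $w$ options has at most $2w$ keys. All work other than adding functions takes $O(N\log N)$ time.

To add two functions, we add their affine parts and merge their trees, adding the drops of equal keys. AVL trees of sizes $1\le a\le b$ can be merged in $O(a\log(1+b/a))$ time [2, 3]. Our sums and pending shifts cost $O(1)$ per node touched.

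So adding functions built from $w$ and $w'$ options, with $w\le w'$, takes time
$$O\big(w\log(1+w'/w)\big)=O\left(\log\binom{w+w'}{w}\right).$$
By induction, the product of these binomial coefficients over all additions within a part having $w$ options is at most $w!$. Hence the additions take $O(\log N!)=O(N\log N)$ time in total. □

The theorem also handles continuous sizes together with buffer insertion, which is not a convex problem.

**Corollary 1** *Suppose each segment and buffer has a size $x\in[L_i,U_i]$, with $L_i>0$ and $U_i/L_i\le K$. Let its resistance be $\hat r_i/x$, and let its capacitance and cost be affine in $x$ with non-negative coefficients. For $0<\epsilon\le1$, a solution within a factor $1+\epsilon$ of the optimum of (2) can be found in $O(N\log N)$ time, where $N=O(n+n\epsilon^{-1/2}\log K)$.*

**Proof:** Run DWSA on grids that contain $L_i$ and $U_i$ and whose consecutive points have ratio at most $1+2\sqrt\epsilon$.

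Take an optimal continuous solution and keep its buffer positions. Round each size $x$ independently to one of its grid neighbors $a\le x\le b$, so that the rounded size $x'$ has mean $x$. Then
$$x\,\mathbb E[1/x']=\frac{x(a+b-x)}{ab}\le\frac{(a+b)^2}{4ab}\le1+\epsilon.$$
The objective is a non-negative combination of $1$, $x_i$, $1/x_i$ and $x_j/x_i$ with $i\ne j$. So its expectation grows by a factor of at most $1+\epsilon$. □

For the lower bound we use Ben-Or's theorem [1]: an algebraic computation tree that decides membership in a subset of $\mathbb R^n$ with $Z$ connected components has depth $\Omega(\log Z-n)$.

**Theorem 2** *An algebraic computation tree that finds the optimal value or an optimal sizing for trees with $2n$ segments has depth $\Omega(n\log n)$. This holds in the model of [7] with widths $\{1,2\}$, a fixed driver, no other buffers and no costs.*

**Proof:** Let $y\in[0,n]^n$ and $B=6n+1$. A driver of resistance $(5n+1)/n$ feeds a trunk of $n$ segments in series. At width $x$, each has resistance $2/(nx)$ and capacitance $x/2$. The trunk ends in $n$ leaf segments. Leaf $j$ has resistance $2(B+y_j)/x$ and capacitance $x$, and its sink has load $1$ and weight $1$.

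By Lemma 1, the function of leaf $j$ is
$$2R+2(B+y_j)+\min\{R,B+y_j\}.$$
If $h$ trunk segments are narrow, the leaves receive $R=B+h$. For fixed $h$, it is best to put the wide segments first. Indeed, a wide segment above a narrow one contributes $1/2$ to (2), while the reverse order contributes $2$. The terms of (2) involving trunk capacitances then sum to
$$(5n+1)\Big(n-\frac h2\Big)+\frac{(n-h)^2+h^2+h(n-h)}2 .$$
Add the leaves and use $\sum_{j=1}^n\min\{j,h\}=(n+\frac12)h-\frac{h^2}2$. The optimum is
$$K+\min_{0\le h\le n}\ \sum_{j=1}^n\big(\min\{y_j,h\}-\min\{j,h\}\big), \tag{4}$$
where $K=(5n+1)n+n^2/2+5nB+2\sum_jy_j$.

Now accept $y\in\mathbb R^n$ if $y\in[0,n]^n$, $\sum y_j=\sum j$, $\sum y_j^2=\sum j^2$, and the optimum is at least $K$. This takes $O(n)$ operations beyond the sizing algorithm. Every permutation of $(1,\dots,n)$ is accepted.

Conversely, suppose $y$ is accepted. Let
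$$\psi(t)=(2n+1)t-2\sum_{h=1}^n\min\{t,h\}.$$
On $[0,n]$, this is the piecewise linear interpolation of $t^2$ at the integers. So $\psi(t)\ge t^2$, with equality only at integers. By (4),
$$\sum\psi(y_j)\le\sum\psi(j)=\sum j^2=\sum y_j^2 .$$
Hence all $y_j$ are integers and every sum in (4) is zero. Taking differences in $h$ shows that exactly $n-h+1$ of the $y_j$ are at least $h$, for $1\le h\le n$. So $y$ is a permutation.

The accepted set therefore has $n!$ components, and Ben-Or's theorem applies. □

## 4. MULTI-SOURCE NETS AND WHOLE CIRCUITS

A circuit consists of *components*, which are gates and wire segments. Component $i$ takes a size $x_i\in\{1,\dots,n_i\}$ at cost $p_i(x_i)$. Each net is a tree whose edges are segments and whose vertices may carry pins of gates. Each segment and each pin has a resistance and a capacitance, determined by the size of its component and monotone as in (1). Buffers at fixed positions are gates, and there are no optional sites.

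For pins $u,v$ of one net, the Elmore delay when $u$ drives the net is
$$D_{uv}=r_uC_{net}+\sum_{e\in path(u,v)}r_e\,(c_e/2+C_{e,v}).$$
Here $C_{net}$ is the total capacitance of the net, and $C_{e,v}$ is the capacitance on $v$'s side of $e$. Given weights $\lambda_{uv}$, we minimize
$$D(x)=\sum_ip_i(x_i)+\sum_{u,v}\lambda_{uv}D_{uv}(x). \tag{5}$$
All data are integers in $[0,U]$, with $U\ge2$. In this section, $N$ is the total length of the size tables of all gates, pins and segments, plus the number of non-zero weights.

We first describe (5) by a compact cut problem (Lemmas 5 and 6). We then show that its residual networks stay compact (Lemma 7), and that a polylogarithmic fraction of the remaining flow can be found quickly (Lemmas 8 and 9).

A *block* has rows $i$ and columns $j$. Each is placed at a vertex and has a positive weight, $a_i$ or $b_j$. The block stands for all arcs $i\to j$, with capacities $a_ib_j$. A *product network* is a union of blocks with terminals $s$ and $t$. Its *size* is its total number of rows and columns. A *cut* is a vertex set containing $s$ but not $t$, and its capacity is that of the arcs leaving it.

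Given a list of weighted entries placed at vertices, a *fan* joins one weighted vertex to an interval of the list. Its arcs all have the same direction, and their capacities are the products of the weights.

**Lemma 5** *If the number of fans plus the length of the list is $k$, the same arcs can be written as blocks of total size $O(k\log k)$, in that much time.*

**Proof:** Split each interval into $O(\log k)$ dyadic intervals. For each dyadic interval and each direction, form one block from its entries and the fans that use it. Each entry lies in $O(\log k)$ dyadic intervals. □

**Lemma 6** *Minimizing (5) reduces in $O(N\log N)$ time to finding a minimum cut in a product network of size $O(N\log N)$, with integer capacities at most $(NU)^{O(1)}$.*

**Proof:** We encode sizes by chains, as in [13, 19]. Create vertices $(i,k)$ for $1\le k\le n_i+1$, identifying $(i,1)$ with $s$ and $(i,n_i+1)$ with $t$. Add the arc $(i,k)\to(i,k+1)$ with capacity $2p_i(k)$. Give each reverse arc a capacity larger than the total capacity of all arcs that are not of this kind. Then every minimum cut has the form $S_x=\{(i,k):k\le x_i\}$, and the chains contribute $2\sum_i p_i(x_i)$ to it.

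Represent a capacitance $c$ of component $i$ by entries of weight $c(k)-c(k-1)$ at $(i,k)$, where $c(0)=0$. The entries inside $S_x$ have total weight $c(x_i)$. Represent a resistance $r$ of component $j$ by entries of weight $r(k)-r(k+1)$ at $(j,k+1)$, where $r(n_j+1)=0$. The entries outside $S_x$ have total weight $r(x_j)$. So the arcs from the first set of entries to the second contribute $c(x_i)r(x_j)$. Entries of weight zero are omitted.

Root each net and list its capacitances in depth-first order. A whole net, a single segment and the part below a segment are intervals. The part above a segment is two intervals. The total weight crossing each segment in each direction is found by lowest common ancestors and subtree sums.

Thus in $2D$ each resistance multiplies $O(1)$ intervals, with non-negative integer coefficients. This gives $O(N)$ fans, and Lemma 5 applies. The cut $S_x$ has capacity $2D(x)$. □

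A *pseudoflow* $f$ in a network $H$ respects the capacities but need not be conserved. Let $out_f(S)$ be the flow leaving $S$ minus the flow entering it. Let $val(f)$ be the minimum of $out_f(S)$ over all cuts. These quantities depend only on the row sums and column sums of $f$ in each block, and we store only those sums.

The *residual network* $H_f$ has the usual forward and backward arcs. In addition, for each $v\ne s,t$, it has an arc $v\to t$ of capacity $out_f(v)$ if this is positive, and an arc $s\to v$ of capacity $-out_f(v)$ if that is positive. The extra arcs leaving a cut $S$ have total capacity $out_f(S)-val(f)$, and none enters $S$. Therefore
$$cap_{H_f}(S)=cap_H(S)-val(f). \tag{6}$$

Let $g$ be a pseudoflow in $H_f$. Augmenting $f$ by $g$ and ignoring the extra arcs gives a pseudoflow $f'$ in $H$. For every cut,
$$out_{f'}(S)\ge out_f(S)+out_g(S)-\big(out_f(S)-val(f)\big).$$
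Hence
$$val(f')\ge val(f)+val(g). \tag{7}$$

**Lemma 7** *Let $H$ have size $M$. From the row and column sums of a pseudoflow, we can construct $H_f$ for some pseudoflow $f$ with the same sums, as a product network of size $O(M\log M)$. This takes $M\log^{O(1)}M$ time.*

**Proof:** We use a weighted form of Ryser's greedy construction [18] in each block. Let $X_i$ and $Y_j$ be the row and column sums. Sort the columns by their *levels* $\eta_j=Y_j/b_j$. For the first row $i$, choose $\tau$ so that the values
$$f_{ij}=b_j\min\{a_i,(\eta_j-\tau)^+\} \tag{8}$$
sum to $X_i$. Each value is monotone in $\tau$, so $X_i$ determines all of them. Replace each level by $\eta_j'=\eta_j-f_{ij}/b_j$, and continue with the next row.

To see that the remaining sums stay feasible, take a feasible matrix that minimizes $\sum_jb_j(\eta'_j)^2$. Suppose $\eta'_j>\eta'_k$ while $f_{ij}<a_ib_j$ and $f_{ik}>0$. Then some other row $i'$ has $f_{i'j}/b_j>f_{i'k}/b_k$. So we may add a small amount at $(i,j)$ and $(i',k)$ and subtract it at $(i,k)$ and $(i',j)$. This preserves all sums and contradicts minimality.

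Hence there is a $\tau$ such that $\eta'_j\le\tau$ whenever $f_{ij}<a_ib_j$, and $\eta'_j\ge\tau$ whenever $f_{ij}>0$. This is exactly (8).

The update preserves the order of the levels and keeps equal levels equal. In row $i$, the ratio $f_{ij}/(a_ib_j)$ is $0$ on a prefix and $1$ on a suffix. Between them it is constant on each group of equal levels, and the update merges these groups into one. So the total number of constant intervals over all rows is linear in the size of the block. Each interval gives at most one forward fan and one backward fan, and Lemma 5 applies.

For the time bound, keep the levels in a segment tree with range addition, range assignment, and range sums of $b_j$ and $b_j\eta_j$. Find $\tau$ by binary search among the numbers $\eta_j$ and $\eta_j-a_i$, followed by linear interpolation. Find each group by binary search. □

We use one external result. A *circulation* is a real vector on the arcs that is conserved at every vertex.

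**Fact** (the min-ratio cycle solver of [5, Section 3], with flows tracked by dynamic trees as in [6]) *Consider a graph with at most $m$ arcs, lengths $l_e>0$, gradients $g_e$ and a parameter $\varepsilon>0$. Assume that $l_e^{\pm1}$, $|g_e|$ and $\varepsilon^{\pm1}$ are always at most $\exp(\log^{O(1)}m)$. For some $\kappa=m^{-o(1)}\le1$, a deterministic data structure maintains a circulation, initially zero, under the following operations.*

- Read *returns the flow on an arc.*
- Update *replaces the length and gradient of an arc.*
- Step *adds a circulation $\Delta$ with $\sum l_e|\Delta_e|\le\varepsilon$ and $g\cdot\Delta\le-\kappa\varepsilon$. It can fail only if no non-zero circulation $\Delta$ has $g\cdot\Delta\le-\frac13\sum l_e|\Delta_e|$. It then reports a set of arcs to be updated. This set includes each arc $e$ whose flow has changed by more than $\varepsilon/l_e$ since its length was last set.*

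*Any $k$ operations take $(m+k)m^{o(1)}$ time, and $j$ Steps report $jm^{o(1)}$ arcs.*

The next lemma concerns a graph with at most $m$ arcs, in which each arc has a *nominal value* $u_e>0$. Any two nominal values have ratio at most $m^{O(1)}$. There is a special arc $e_0$ and at least one other arc. Every other arc $e$ has a *parent* $e'$, which is $e_0$ or a child of $e_0$. A circulation $f\ge0$ is *ordered* if $f_e/u_e\le f_{e'}/u_{e'}$ for all $e\ne e_0$.

**Lemma 8** *Let $2\le T\le m^{O(1)}$. In $m^{1+o(1)}$ time, we can either certify that there is no non-zero ordered circulation, or find $z>0$ such that $\big(u_e(z_e-1)\big)_e$ is a circulation, $z_{e_0}\ge T$, and $z_e\le8z_{e'}$ for all $e\ne e_0$.*

**Proof:** Scale $u$ so that its minimum is $1$. Replace each arc by a path of copies, one for each child–parent relation that involves it. Copies always carry equal flow, and the relations now partition the arcs into pairs $(e,e')$. Double $m$ so that it still bounds the number of arcs.

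Choose a power of two $\alpha=\Theta(1/\log m)$ with $\alpha\le1/\log_2(64T)$. Choose an integer $\beta=\Theta(\log m)$ with $2^\beta\ge2m$ and $\beta2^{-\beta}\le\alpha/4$. Let $\varepsilon=\alpha\kappa/(96\beta)$.

Write the maintained flow on $e$ as $u_e(z_e-1)$. In the style of [6], we decrease the potential
$$\Phi(z)=\sum_ez_e^{-\alpha}+\sum_{(e,e')}\Big(\frac{z_e}{4z_{e'}}\Big)^\beta .$$
Initially $z=1$ and $\Phi\le2m$. We perform Steps until one fails or $z_{e_0}\ge T$.

After any other Step, we refresh both arcs of each pair that contains a reported arc. Refreshing stores the current values as $\bar z$ and sets
$$g_e=\frac{-\alpha\bar z_e^{-\alpha}\pm\beta P}{u_e\bar z_e},\qquad l_e=\frac{\alpha\bar z_e^{-\alpha}+\beta P}{u_e\bar z_e}.$$
Here $P$ is the pair's term of $\Phi(\bar z)$. The sign is $+$ for the child and $-$ for the parent. The initial lengths and gradients are set in the same way.

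As long as $\Phi\le2m$, we have $z_e\le8z_{e'}$ and $z_e\ge(2m)^{-1/\alpha}$. Before termination this gives $z_e\le64T$, and so $\bar z_e^{-\alpha}\ge\frac12$. It also gives the numerical bounds required by the Fact.

*Each successful Step decreases $\Phi$.* All along the Step,
$$|z_e-\bar z_e|\le\frac{2\varepsilon}{l_eu_e}\le\frac{4\varepsilon}{\alpha}\,\bar z_e=\frac{\kappa}{24\beta}\,\bar z_e .$$
The derivative of $\Phi$ with respect to the flow on $e$ consists of two monomials in $z$. In each, the absolute values of the exponents sum to at most $3\beta$. So each is within a factor $\exp(\kappa/4)$ of its value at $\bar z$, and the derivative differs from $g_e$ by at most $\kappa l_e/2$.

Hence $\Phi$ falls by at least $\kappa\varepsilon/2$. So $\Phi\le2m$ is preserved, and there are at most $4m/(\kappa\varepsilon)=m^{1+o(1)}$ successful Steps.

*No Step fails if a non-zero ordered circulation $f$ exists.* Let $w_e=f_e/(u_e\bar z_e)$. The pair $(e,e')$ contributes at most
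$$-\frac\alpha3w_e+\beta P\Big(\frac43w_e-\frac23w_{e'}\Big)$$
to $g\cdot f+\frac13\sum l_ef_e$. If $\bar z_e\ge2\bar z_{e'}$, then $w_e\le w_{e'}/2$ because $f$ is ordered. Otherwise $\beta P\le\beta2^{-\beta}\le\alpha/4$. In both cases the contribution is at most $0$. So $g\cdot f\le-\frac13\sum l_ef_e$. □

**Lemma 9** *Given a product network of size $M$ and a number $V>0$, in $M^{1+o(1)}$ time we can either certify that its minimum cut is less than $V$, or find a pseudoflow of value $\Omega(V/\log^2M)$.*

**Proof:** Delete the arcs of capacity below $V/(2M^2)$, and lower the capacities above $V$ to $V$. A minimum cut of at least $V$ remains at least $V/2$. In particular, we are done if no arc remains.

After the columns are sorted, each row gives two fans. One holds its unchanged arcs. The other holds its lowered arcs and uses a copy of the columns with unit weights. By Lemma 5, the trimmed network has size $O(M\log M)$. In each of its blocks, any two row weights have ratio at most $2M^2$, and so do any two column weights.

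For such a block, let $A$ range over the numbers $2^ka_{\min}\le\sum a_i$ with integer $k\ge0$. Let $B$ range similarly for the columns. There are at most $\Lambda=O(\log^2M)$ pairs $(A,B)$. Replace the block by one *star* for each pair. The star has:

- a middle arc between two new vertices, with nominal value $AB$;
- an entry arc from each row $i$ to the tail of the middle arc, with nominal value $a_iB$;
- an exit arc from the head of the middle arc to each column $j$, with nominal value $Ab_j$.

The middle arc is the parent of the entry and exit arcs. The parent of all middle arcs is a new arc $e_0$ from $t$ to $s$, with nominal value $u_0=V/8$. All nominal values are within a factor $M^{O(1)}$ of $V$. We apply Lemma 8 with $m=M\log^{O(1)}M$ and $T=2\sum_eu_e/u_0$.

*Case 1) There is no non-zero ordered circulation.* We show that the trimmed minimum cut is below $V/2$.

For a block, let $\mathcal P$ be the set of its feasible row and column sums $(X,Y)$. Let $\mathcal Q_{AB}$ be the set of $(X,Y)\ge0$ such that, for some $\theta$,
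$$\sum X_i=\sum Y_j=\theta\le AB,\qquad X_i\le a_i\theta/A,\qquad Y_j\le b_j\theta/B .$$
We claim that $\mathcal P\subseteq4\sum_{A,B}\mathcal Q_{AB}$. Both sides are compact and convex. So it suffices to compare the maxima of an arbitrary linear function $\sum\xi_iX_i+\sum\zeta_jY_j$.

Let $\xi(\cdot)$ be the non-increasing step function on $[0,\sum a_i]$ that equals $\xi_i$ on an interval of length $a_i$. Define $\zeta(\cdot)$ similarly. The maximum over $\mathcal P$ is
$$\sum_{i,j}a_ib_j(\xi_i+\zeta_j)^+=\iint\big(\xi(a)+\zeta(b)\big)^+\,da\,db .$$

Let $\bar\xi_A$ and $\bar\zeta_B$ be the averages over $[0,A]$ and $[0,B]$. Let $X_i$ be $B$ times the length of the part of row $i$'s interval in $[0,A]$, and define $Y_j$ symmetrically. This point and the origin both lie in $\mathcal Q_{AB}$. So the maximum over $\mathcal Q_{AB}$ is at least $AB(\bar\xi_A+\bar\zeta_B)^+$.

Now cover $[0,\sum a_i]$ by the cells $[A,2A]$, extending the first cell down to $0$. The cell of $A$ has length at most $2A$, and $\xi\le\bar\xi_A$ on it. For the first cell, this holds because $\xi$ is constant on $[0,a_{\min})$. The same is true for the columns. So the integral is at most $4\sum AB(\bar\xi_A+\bar\zeta_B)^+$, and the claim follows.

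If the trimmed network had an $s$–$t$ flow of value $V/2$, the claim would route a quarter of it through the stars, using a point of $\mathcal Q_{AB}$ in each. Returning $V/8$ along $e_0$ would give a non-zero ordered circulation. This is a contradiction.

*Case 2) Lemma 8 returns $z$.* Write $z_0=z_{e_0}$. In one star, let $X_i$, $\theta$ and $Y_j$ be the values of $u_ez_e$ on the entry, middle and exit arcs. Let $X=\sum X_i$ and $Y=\sum Y_j$. Since $u(z-1)$ is conserved,
$$X-\theta=B\Big(\sum a_i-A\Big)\ge0,$$
and likewise $Y\ge\theta$. On each arc $i\to j$ of the block, put the flow
$$\frac{\theta X_iY_j}{XY}\le\frac{X_iY_j}\theta\le64\,z_{middle}\,a_ib_j\le512\,z_0\,a_ib_j .$$
The column sums of this flow are at most $Y_j$. Its row sums fall short of the $X_i$ by $X-\theta$ in total, which is at most the total nominal value of the entry arcs.

Add these flows over all stars. The circulation $u(z-1)$ carries a net amount $u_0(z_0-1)$ out of any cut $S$ on entry and exit arcs. Hence
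$$out(S)\ge u_0z_0-\sum_eu_e\ge u_0z_0/2 .$$
Dividing by $512\Lambda z_0$ gives a pseudoflow of value at least $V/(8192\Lambda)$. Its row and column sums are computed star by star, in time linear in $m$. □

**Theorem 3** *For a circuit with monotone resistances and capacitances and integer data in $[0,U]$, a sizing that minimizes (5) can be found deterministically in $N^{1+o(1)}\log U$ time.*

**Proof:** Let $H$ be the network of Lemma 6, with size $M$ and minimum cut value $OPT$. Start with $f=0$ and with $V$ equal to the total capacity plus one. We maintain $OPT-val(f)<2V$.

In each round, build $H_f$ by Lemma 7 and apply Lemma 9 to it. By (6), its minimum cut is $OPT-val(f)$. If this is certified to be below $V$, halve $V$. Otherwise augment $f$. By (7), there are $O(\log^2M)$ augmentations for each value of $V$.

Stop when $6M^2V<1$, which takes $O(\log(NU))$ halvings. Let $S$ be the set reachable from $s$ in $H_f$ along arcs of capacity at least $2V$. When the columns are sorted by decreasing weight, each row reaches a prefix of its block. So $S$ is found in nearly linear time with one pointer per block.

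The minimum cut of $H_f$ is below $2V$, so $t\notin S$. Since $H_f$ has at most $3M^2$ arcs, $cap_{H_f}(S)<1$. By (6), $cap_H(S)<OPT+1$. By integrality, $S$ is a minimum cut, and it gives an optimal sizing. □

## 5. LIMITS OF EXACT SIZING

Finally, we show that neither assumption (1) nor the weighted-sum objective can simply be dropped from Theorem 1.

**Proposition 1** *The following problems are NP-hard: (a) minimizing (2) on a single line with two options per segment, if (1) is not assumed; (b) minimizing the maximum sink delay under (1), with two sinks and at most two widths per segment.*

**Proof:** We reduce from PARTITION. Let $a_1,\dots,a_n$ be positive integers with sum $2A$, where $A$ is an integer.

(a) Give segment $i$ the options $(r,c,p)=(0,0,Aa_i)$ and $(a_i,a_i,0)$. Let the driver resistance and the load be $0$, and let the weight be $1$. Let $X$ be the sum of the $a_i$ over the segments that take the second option. The objective is
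$$X^2/2+A(2A-X)=(X-A)^2/2+3A^2/2 .$$
So the optimum is $3A^2/2$ exactly when a partition exists.

(b) Let the driver resistance be $Z=32A^2$. One branch is a line ending in a load of $2$. Its $i$th segment has resistance $2a_i/x$ and capacitance $a_ix/Z$ at width $x\in\{1,2\}$. The other branch is a fixed resistance $6A$ ending in a load of $1$.

Let $X$ be the sum of the $a_i$ over the wide segments. The two sink delays are $3Z+10A-X+E$ and $3Z+8A+X$, where $0\le E\le16A^2/Z=\frac12$. Their maximum is below $3Z+9A+1$ exactly when $X=A$. □

So for discrete problems with delay bounds, our algorithms solve each Lagrangian subproblem exactly and give valid lower bounds, but they do not remove the duality gap. We report no experiments. DWSA needs only balanced search trees, whereas the algorithm of Theorem 3 inherits the large hidden factors of [5].
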